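# The Maximum Ratio Criterion for Chi-Square Screening and the Prime Factors of the Sample Size

Claude

*Autonomous unpublished manuscript*

The maximum ratio criterion ranks features by Pearson's chi-square statistic and cuts the list at the largest ratio of neighbors. We determine its asymptotic probability of selecting the true model. We assume binary features, a fixed number $K$ of classes, signals bounded away from zero, independent null features, and $\log p=O(n^\xi)$ with $\xi<1$. For $K=2$ a further condition on the null features is required. The answer depends on the prime factors of the sample size $n$. The criterion is consistent when $p=o(n^{K/2})$, and this rate is sharp. In higher dimensions its worst-case success probability is $\prod_{q\mid n}(1-q^{1-K})+o(1)$, the product being over primes. For two classes this is Euler's ratio $\varphi(n)/n$. Asymptotically, every failure comes from a statistic that is exactly zero, and deleting such statistics gives a consistent rule with no tuning parameter.

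KEY WORDS: Feature screening; Geometry of numbers; Pearson's chi-square test; Selection consistency; Totient function.

## 1. INTRODUCTION

A screening procedure in the sense of Fan and Lv (2008) needs a ranking of the features and a place to stop. For categorical data, Huang, Li, and Wang (2014) ranked features by Pearson's chi-square statistic and proved that some threshold recovers the true model. That threshold depends on the unknown signal strength. For practical use they proposed stopping at the largest ratio of consecutive ordered statistics. They supported this rule by simulation and by the heuristic that ratios among null features stay bounded. Reese, Dai, and Fu (2018) warned that very small statistics at the bottom of the list could produce larger ratios. They tried discarding all statistics below a cutoff, and noted that this brings back the choice of a threshold.

Ratio rules are also used for eigenvalues. There the bottom of the list is usually controlled by restricting the search (Luo, Wang, and Tsai 2009; Ahn and Horenstein 2013) or by adding a ridge (Xia, Xu, and Zhu 2015; Zhu, Wang, and Zhu 2016). For samples from a fixed continuous law, ratios of adjacent order statistics can be analyzed directly (Rényi 1953; Adler 2017). These results do not cover the rule of Huang, Li, and Wang, and we know of no theorem on its consistency. Its behavior depends on events of probability about $1/p$, far below the accuracy of the chi-square approximation. Moreover, a positive statistic can be as small as order $n^{-4}$, whereas the ratio at the true model size is only of order $n/\log p$.

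This article asks how often the unmodified rule is right. We answer the question for independent binary null features and strong signals. For $K\ge3$ classes we cover the whole range of dimensions allowed by Huang, Li, and Wang, with arbitrary feature probabilities bounded away from 0 and 1. For $K=2$ we need one of three additional conditions.

The answer has two parts. First, small positive statistics are asymptotically harmless. This is the difficult part, and its proof uses Diophantine approximation. Second, a nondegenerate table can be exactly independent only if the class sizes have a common divisor, which must then divide $n$. This leads to an explicit formula for the success probability, a sharp critical dimension, and a simple repair.

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 lists what remains open. The proofs of the theorems are in the Appendix.

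## 2. THE MAXIMUM RATIO CRITERION

### 2.1 The Rule and a Modification

Let $(Y_i,X_i)$, $1\le i\le n$, be independent and identically distributed, with $Y_i\in\{1,\dots,K\}$ and $X_i\in\{0,1\}^p$. Put $\pi_k=P(Y_i=k)$, $\theta_j=P(X_{ij}=1)$, and $\nu=K-1$. Let $N=(N_1,\dots,N_K)$ be the class sizes. Let $A_{jk}$ count the observations in class $k$ with $X_{ij}=1$, and put $\hat\theta_j=\sum_kA_{jk}/n$. The screening statistic is
$$
\widehat\Delta_j=\sum_{k=1}^K\frac{(A_{jk}-\hat\theta_jN_k)^2}{nN_k\hat\theta_j(1-\hat\theta_j)},\tag{2.1}
$$
taken as 0 if a margin is empty. Its population version is $\Delta_j$, and the true model is $\mathcal S_T=\{j:\Delta_j>0\}$. The remaining features form the null set $\mathcal S_0$, of size $p_0$.

Order the statistics as $\widehat\Delta_{(1)}\ge\dots\ge\widehat\Delta_{(p)}$ and put $\widehat\Delta_{(0)}=1$. The criterion selects the set $\widehat{\mathcal S}$ of the top $\hat d$ features, where
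$$
\hat d=\operatorname*{argmax}_{0\le j\le p-1}\widehat\Delta_{(j)}\big/\widehat\Delta_{(j+1)} .
$$
Here $a/0=\infty$ for $a>0$, and $0/0=1$. Let $\widehat{\mathcal S}_+$ be the set selected by the same rule after all features with $\widehat\Delta_j=0$ have been deleted.

### 2.2 Theoretical Properties

The law of the features may change with $n$. The constants below do not.

- (C1) (*Margins*) The number $K\ge2$ and the probabilities $\pi_k>0$ are fixed, and $\varepsilon\le\theta_j\le1-\varepsilon$ for all $j$ and some $\varepsilon>0$.
- (C2) (*Signal and Noise*) Both $\mathcal S_T$ and $\mathcal S_0$ are nonempty, and $\Delta_j\ge\Delta_{\min}>0$ on $\mathcal S_T$. The null features and the response are mutually independent.
- (C3) (*Dimension*) $\log p=O(n^\xi)$ for some $0<\xi<1$.
- (C4) (*Two Classes*) If $K=2$, at least one of the following holds.
  - (a) $p_0=O(n^\kappa)$ for some $\kappa<7/6$.
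  - (b) The null $\theta_j$ take a bounded number of distinct values, and $\xi<1/6$.
  - (c) The null $\theta_j$ are *spread* over a fixed interval $[\alpha,\beta]\subset[\varepsilon,1-\varepsilon]$ with $\alpha<\beta$. That is, they all lie in it, and every subinterval of length $n^{-1/2}$ contains between $cp_0n^{-1/2}$ and $Cp_0n^{-1/2}$ of them, for constants $c,C>0$.

Apart from the independence requirement, (C1)–(C3) correspond to the conditions of Huang, Li, and Wang (2014). The null features in their simulations are independent. Condition (C4) is empty for $K\ge3$. If the null $\theta_j$ are drawn independently from a density bounded above and below on $[\alpha,\beta]$, then (c) holds with probability tending to one when $p_0\ge n$, and (a) covers smaller $p_0$.

**Theorem 1.** (Only Exact Zeros Matter) Under (C1)–(C4), $P(\widehat{\mathcal S}_+=\mathcal S_T)\to1$.

To describe the original rule, write $\mathrm{Bin}(m;n,\theta)$ for the binomial probability mass function. For each divisor $g$ of $n$ define
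$$
w_n(g)=g^{-\nu}\prod_{q\mid(n/g)}(1-q^{-\nu}),\qquad
\lambda_n(g)=\sum_{j\in\mathcal S_0}\sum_{a=1}^{g-1}
\frac{\mathrm{Bin}(an/g;\,n,\theta_j)}{\{2\pi n\frac ag(1-\frac ag)\}^{\nu/2}(\pi_1\cdots\pi_K)^{1/2}} .
$$
Products over $q$ always run over primes. The weights $w_n(g)$ sum to one.

**Theorem 2.** (Success Probability) Under (C1)–(C4),
$$
P(\widehat{\mathcal S}=\mathcal S_T)=\sum_{g\mid n}w_n(g)\exp\{-\lambda_n(g)\}+o(1).\tag{2.2}
$$
With probability tending to one, $\widehat{\mathcal S}$ is either $\mathcal S_T$ or $\{j:\widehat\Delta_j>0\}$. The latter set contains all but $o_p(p_0)$ of the null features.

### 2.3 The Critical Dimension and the Worst Case

Let $\tau(n)=n^{o(1)}$ be the number of divisors of $n$. For fixed $\delta>0$, the divisors $g\ge n^\delta$ have total weight at most $\tau(n)n^{-\delta}\to0$. They can therefore be ignored in (2.2).

**Corollary 1.** (Critical Dimension) Assume (C1)–(C3).

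(i) If $p_0=o(n^{K/2})$, then $P(\widehat{\mathcal S}=\mathcal S_T)\to1$.

(ii) Suppose that every null $\theta_j$ equals a fixed rational $\theta$ with reduced denominator $b$, and that $\xi<1/6$ if $K=2$. Then
$$
P(\widehat{\mathcal S}\ne\mathcal S_T)=\frac{I(b\mid n)}{b^{K-1}}(1-e^{-\lambda})+o(1),\qquad
\lambda=\frac{p_0}{\{2\pi n\theta(1-\theta)\}^{K/2}(\pi_1\cdots\pi_K)^{1/2}} .
$$
In particular, $o(n^{K/2})$ in (i) cannot be replaced by $O(n^{K/2})$.

*Proof.* Condition (C4) holds in both parts. The terms of $\lambda_n(g)$ with $a/g\notin[\varepsilon/2,1-\varepsilon/2]$ contribute $o(1)$ by Hoeffding's inequality. Unimodality gives $\sum_a\mathrm{Bin}(an/g;n,\theta_j)\le g/n+O(n^{-1/2})$. Hence $\lambda_n(g)=O(p_0n^{-K/2})+o(1)$ for $g\le\sqrt n$, proving (i).

For (ii), take $g\le n^\delta$ with $\delta<(1-\xi)/2$. A fraction $a/g\ne\theta$ is at least $1/(bg)$ from $\theta$, so all such terms together contribute $o(1)$. By Stirling's formula, $\lambda_n(g)=I(b\mid g)\lambda\{1+o(1)\}+o(1)$. The multiples of $b$ have total weight $I(b\mid n)b^{-\nu}$. ∎

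**Corollary 2.** (Totient Law) Under (C1)–(C4),
$$
P(\widehat{\mathcal S}=\mathcal S_T)\ge\prod_{q\mid n}\big(1-q^{1-K}\big)-o(1).\tag{2.3}
$$
For every $K\ge2$, equality holds up to $o(1)$ if the null $\theta_j$ are spread over an interval containing $[1/3,1/2]$ and $p_0/n^{(K+1)/2}\to\infty$.

*Proof.* Since $\lambda_n(1)=0$, the term $g=1$ gives (2.3). For $g\ge2$, the fraction $t=\lfloor g/2\rfloor/g$ lies in $[1/3,1/2]$. If the $\theta_j$ are spread as stated, then $\sum_j\mathrm{Bin}(tn;n,\theta_j)\ge cp_0/n$. Thus $\lambda_n(g)\ge cp_0n^{-(K+1)/2}\to\infty$, uniformly in $g\ge2$. ∎

*Remark 1.* For $K\ge3$, the product in (2.3) tends to one exactly when the least prime factor of $n$ tends to infinity. So along a given sequence of sample sizes, the criterion is consistent for all models satisfying (C1)–(C3) if and only if the least prime factor diverges. The infimum of the product over $n$ is $1/\zeta(K-1)$ for $K\ge3$, and zero for $K=2$.

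## 3. EXAMPLES

The numbers in this section are values of the asymptotic formulas, not simulation results.

### 3.1 Example 1: A Common Null Probability

Take two equally likely classes, $\theta=1/2$, and $p_0=1000$. Corollary 1 gives success probability 0.54 at $n=500$ and 1 at $n=501$. Thus the formula predicts a large effect at ordinary dimensions.

The first simulation of Huang, Li, and Wang (2014) has four equally likely classes and $\theta=1/2$. At $n=200$, the formula gives failure probabilities 0.019 for $p=1000$ and 0.069 for $p=5000$. Along even $n$ with $p/n^2\to\infty$ and (C3), the failure probability tends to $1/8$. They report an average of 0.0 falsely selected main effects. This suggests that their implementation avoided zero denominators, although they do not say so.

### 3.2 Example 2: Spread Null Probabilities

Table 1 gives the worst-case value in Corollary 2 at three nearby sample sizes.

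Table 1. The product in (2.3)

| $n$ | Prime factors | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|
| 1000 | 2, 5 | 0.400 | 0.720 | 0.868 |
| 1009 | 1009 | 0.999 | 1.000 | 1.000 |
| 1050 | 2, 3, 5, 7 | 0.229 | 0.627 | 0.833 |

## 4. CONCLUDING REMARKS

Under (C1)–(C4), deleting exact zeros is enough for consistency. No ridge, cutoff, or upper bound on the model size is needed. Zeros should be detected in integer arithmetic, by checking whether $nA_{jk}=N_k\sum_lA_{jl}$ for all $k$. Rounding error could otherwise turn a zero into a tiny positive number.

Two questions remain open. We do not know whether (C4) can be removed for $K=2$; our argument would need finer information on modular inverses of integers in an interval of length $\sqrt n$. We also have not treated dependent null features.

## APPENDIX: PROOFS OF THEOREMS 1 AND 2

Step 1 reduces Theorem 1 to a statement about gaps between lattice distances. Steps 2 and 3 exclude gaps except at small distances. Step 4 counts exact zeros and deduces Theorem 2 from Theorem 1. Steps 5 and 6 treat small distances for $K\ge3$ and $K=2$, respectively.

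*Conventions.* Fix $M$ and let $\mathcal N=\{N:\max_k|N_k-n\pi_k|\le M\sqrt n\}$. Since $P(N\notin\mathcal N)\le K/M^2$, it suffices to work on $\mathcal N$ and let $M\to\infty$ at the end. "With high probability" (whp) means that the exceptional event within $\{N\in\mathcal N\}$ has probability $o(1)$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $M$ and on the constants in (C1)–(C4). Each point of $\mathcal N$ has probability $\lesssim n^{-\nu/2}$. We take $n$ large and put
$$
\ell=\log(np_0),\quad R=\sqrt{n/\ell},\quad B=\lceil\log n\rceil,\quad S=\sqrt n/B,\quad L=R/B^2,\quad L'=(B+1)L .
$$
By (C3), $n^{(1-\xi)/2}\lesssim R\le\sqrt n$. Thus $n^{o(1)}R^{-c}\to0$ for every $c>0$, and $L'=o(R)$.

For $x\in\mathbb R^K$ let $m(x)=\sum_kx_k$ and $u(x)=x-m(x)N/n$. The map $u$ is a bounded projection along $N$ onto the hyperplane $m=0$. Norms are Euclidean. A vector $v\in\mathbb Z^K$ is *local* if $0<|v|\le S$.

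We use three standard facts about a symmetric convex body $\mathcal B\subset\mathbb R^k$, its polar $\mathcal B^\circ$, and a full-rank lattice $\Gamma$. Their constants depend only on $k$. See Cassels (1959), and Gillet and Soulé (1991) for (G2).

- (G1) $\#(\mathcal B\cap\Gamma)\gtrsim\operatorname{vol}(\mathcal B)/\det\Gamma$. The reverse inequality also holds if $\mathcal B\cap\Gamma$ spans $\mathbb R^k$.
- (G2) $\#(\mathcal B\cap\mathbb Z^k)\lesssim\operatorname{vol}(\mathcal B)\,\#(\mathcal B^\circ\cap\mathbb Z^k)$.
- (G3) If some translate of $\mathcal B$ misses $\mathbb Z^k$, then $C\mathcal B^\circ$ contains a nonzero integer vector.

By (G1), for each $0<\rho\le3$ there is a nonzero $v\in\mathbb Z^K$ with
$$
|u(v)|\le\rho,\qquad |v|\lesssim\rho^{-\nu}.\tag{A.1}
$$

**Step 1.** Given $N$, the null vectors $A_j=(A_{j1},\dots,A_{jK})$ are independent, with mass functions
$$
P_j(x)=\prod_k\mathrm{Bin}(x_k;N_k,\theta_j)=\mathrm{Bin}(m(x);n,\theta_j)\,\psi(x),\qquad
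\psi(x)=\prod_k\binom{N_k}{x_k}\Big/\binom n{m(x)} .
$$
Call $x$ *central* if all $x_k/N_k$ lie in $[\varepsilon/2,1-\varepsilon/2]$. By Hoeffding's inequality, the expected number of noncentral null vectors is $O(e^{-cn})$, and whp
$$
\max_{j\in\mathcal S_0}|A_j-\theta_jN|\lesssim\sqrt{n\ell}.\tag{A.2}
$$
Put $r_j=|u(A_j)|$ for $j\in\mathcal S_0$. On (A.2), formula (2.1) gives $\widehat\Delta_j\asymp r_j^2/n^2\lesssim R^{-2}$.

Hoeffding's inequality and (C3) also give uniform consistency of all cell proportions. Hence whp $\Delta_{\min}/2\le\widehat\Delta_j\le1$ on $\mathcal S_T$. The relevant features then come first, the ratios before position $|\mathcal S_T|$ are bounded, and the ratio at that position is $\gtrsim R^2$.

Say there is a *gap* at $r_j>0$ if some null $r_i$ exceeds $r_j$ but none lies in $(r_j,L'r_j]$. If there are no gaps, all consecutive ratios of positive null statistics are $\lesssim L'^2=o(R^2)$, because order statistics preserve termwise inequalities. Step 4 shows that whp some null statistic is positive. Theorem 1 therefore follows once we prove that whp there are no gaps.

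**Step 2.** Let $F(r)=\sum_{j\in\mathcal S_0}P(0<r_j\le r\mid N)$. For a sufficiently small constant $c_1>0$, call $r>0$ *expanding* if
$$
F(L'r)\ge c_1BF(r)-1 .
$$
Given $N$ and $r_j=r$, the probability that no other $r_i$ lies in $(r,L'r]$ is at most $\exp\{1-F(L'r)+F(r)\}$. So the conditional probability of a gap at some expanding $r_j$ is at most
$$
e^2\int\exp\{-(c_1B-1)F(r)\}\,dF(r)\le\frac{e^2}{c_1B-1}\to0.\tag{A.3}
$$

We claim that $r$ is expanding whenever
$$
\text{some local }v\text{ satisfies }2r<|u(v)|\le Lr.\tag{A.4}
$$
Let $x$ range over the central points with $0<|u(x)|\le r$, and let $1\le i\le B$. The points $x\pm iv$ are all distinct, because $|u(v)|>2r$. They satisfy $0<|u(x\pm iv)|\le L'r$. For $w=iv$ we have $|w|\le\sqrt n$, so
$$
\frac{P_j(x+w)P_j(x-w)}{P_j(x)^2}
=\prod_k\frac{\binom{N_k}{x_k+w_k}\binom{N_k}{x_k-w_k}}{\binom{N_k}{x_k}^2}\ge\exp(-C|w|^2/n)\gtrsim1 .
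$$
Thus $P_j(x+iv)+P_j(x-iv)\gtrsim P_j(x)$. Summing over $x,i,j$ proves the claim; the term $-1$ absorbs the noncentral points.

For $3/L\le r\le S/5$, the vector $v=\lceil2r\rceil(1,-1,0,\dots,0)$ satisfies (A.4). So whp there is no gap in this range.

**Step 3.** Call the model *crowded* if $p_0\ge n^{2K+4}$. In that case there are $\theta^*$ and a constant $c_0>0$ such that whp
$$
\text{every }x\in\mathbb Z^K\text{ with }|x-\theta^*N|\le c_0\sqrt{n\ell}\text{ equals some null }A_j.\tag{A.5}
$$
Indeed, some interval of length $1/n$ contains at least $p_0/n$ of the null $\theta_j$. Let $\theta^*$ be one of them. We use the standard bound
$$
\mathrm{Bin}(y;s,\theta)\ge(s+1)^{-1}\exp\left\{-\frac{(y-s\theta)^2}{s\theta(1-\theta)}\right\}.
$$
Since $\ell\le2\log p_0$, for small $c_0$ it gives $P_j(x)\gtrsim n^{-K}p_0^{-1/2}$ for these $j$ and all $x$ in the ball. Each such $x$ is therefore missed with probability at most $e^{-cn}$. A union bound proves (A.5).

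By (A.2), a gap at $r_j=r$ requires $r\lesssim\sqrt{n\ell}/L'$. If the model is not crowded, then $\ell\lesssim B$, and this forces $r\le S/5$. If it is crowded and $r>S/5$, choose $w$ with $m(w)=0$ and $|w|=2r$, and round $\theta^*N+w$ to an integer point $x$. This point lies in the ball in (A.5) and has $r<|u(x)|\le3r$, so there is no gap.

It remains to exclude gaps at $r_j<3/L$.

**Step 4.** Let $G=\gcd(N_1,\dots,N_K)$, a divisor of $n$. A unimodal integer variable is divisible by $f$ with probability $1/f$, up to a constant multiple of its largest atom. Conditioning successively on $N_1,\dots,N_\nu$ gives $P(f\mid G)=f^{-\nu}+O(n^{-1/2})$, uniformly over divisors $f$ of $n$. By Möbius inversion,
$$
\sum_{g\mid n}|P(G=g)-w_n(g)|\lesssim\tau(n)^2n^{-1/2}\to0.\tag{A.6}
$$

An integer vector satisfies $u(x)=0$ if and only if $x=tN$ with $t=a/G$ for some integer $a$. For central points of this form, Stirling's formula gives, uniformly,
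$$
\psi(tN)=\{1+o(1)\}\{2\pi nt(1-t)\}^{-\nu/2}(\pi_1\cdots\pi_K)^{-1/2}.
$$
Let $z_j$ be the conditional probability that $A_j$ is central and $r_j=0$. Then $\max_jz_j\lesssim n^{-\nu/2}$ and $\sum_jz_j=\{1+o(1)\}\lambda_n(G)+o(1)$. By Markov's inequality, only $o_p(p_0)$ null statistics vanish, so whp at least one is positive. By independence,
$$
P(\text{no null statistic vanishes}\mid N)=\prod_j(1-z_j)+o(1)=\exp\{-\lambda_n(G)\}+o(1),
$$
uniformly on $\mathcal N$.

If no statistic vanishes, then $\widehat{\mathcal S}=\widehat{\mathcal S}_+$. Otherwise the only infinite ratio occurs just before the first zero, and $\widehat{\mathcal S}=\{j:\widehat\Delta_j>0\}$. Whp this set differs from $\mathcal S_T$. Together with (A.6), this shows that Theorem 1 implies Theorem 2.

**Step 5.** Suppose $K\ge3$. Define
$$
\sigma(N)=\min\{|u(v)|:v\text{ local}\},\qquad \rho_0=n^{-1/2}B^{-2},\qquad \rho_1=n^{-1/\nu}R^{-1/4}.
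$$
By (A.1), $\sigma\lesssim S^{-1/\nu}$. We prove four properties that $N$ has whp. Each dyadic decomposition below has $O(B)$ classes.

*(a) No $x\in\mathbb Z^K$ has $0<|u(x)|<\rho_0$.*

Suppose one does. Then $D=nu(x)$ is a nonzero integer vector, and $D_kN_l-D_lN_k\equiv0\pmod n$ for all $k,l$. Choose $k\ne l$ with $(D_k,D_l)\ne0$. Write $(D_k,D_l)=d(a,b)$ with $d\ge1$ and $a,b$ coprime, and put $f=\gcd(d,n)$. Then
$$
aN_l-bN_k\equiv0\pmod{n/f},\qquad z:=\max(|a|,|b|)\le\sqrt n/(B^2f).
$$
On $\mathcal N$, the linear form $aN_l-bN_k$ varies by $O(z\sqrt n)<n/f$. The congruence therefore confines $(N_k,N_l)$ to one line, which contains $O(\sqrt n/z)$ admissible pairs. As $K\ge3$, each pair has probability $O(1/n)$. There are $O(z)$ pairs $(a,b)$ for each $z$. The total probability is
$$
\lesssim\sum_{f\mid n}\ \sum_{z\le\sqrt n/(B^2f)}n^{-1/2}\lesssim1/B .
$$

*(b) Property (A.4) holds whenever $\max(\rho_0,\sigma/L)\le r<3/L$.*

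Take the shorter of a vector attaining $\sigma$ and the vector in (A.1) with $\rho=Lr$. This gives a local $v$ with $|u(v)|\le Lr$ and $|v|\lesssim(Lr)^{-\nu}$.

Suppose (A.4) fails. Then every local multiple of $v$ has $|u|\le2r$, since the first multiple exceeding $2r$ would have $|u|\le\max(L,4)r=Lr$. Taking the longest local multiple gives $|u(v)|\le4r|v|/S$. After a change of sign, $m=m(v)\asymp|v|$, and
$$
|N-nv/m|=n|u(v)|/m\lesssim rB\sqrt n .
$$
Also $|v_k-m\pi_k|\lesssim1$ for all $k$, so each $m$ allows $O(1)$ vectors $v$. For $r$ in one dyadic class there are thus $O\{(Lr)^{-\nu}\}$ candidates. As $r\ge\rho_0$, each satisfies the last display with probability $\lesssim(rB+n^{-1/2})^\nu\lesssim(rB^2)^\nu$. The total probability is $\lesssim B^{2\nu+1}L^{-\nu}\to0$.

*(c) No $x\in\mathbb Z^K$ has both $\rho_0\le|u(x)|\le\rho_1$ and $|u(x)|<\sigma/L$.*

Suppose such an $x$ has $r/2<|u(x)|\le r$, with $r$ dyadic. Dirichlet's theorem gives coprime integers $a,s$ with $1\le s\lesssim n/S$ and $|sm(x)-an|\le S/2$. Put $v=sx-aN$. Then $u(v)=su(x)\ne0$ and $|u(v)|\lesssim B\sqrt n\,\rho_1=o(S)$. So $v$ is local, and $s\ge\sigma/|u(x)|>L$. Let $Q$ be the power of two with $Q/2<s\le Q$, so that $L<Q\lesssim B\sqrt n$.

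Fix $(r,Q)$, and call $N$ *bad* if it arises in this way. Partition $\mathcal N$, in its first $\nu$ coordinates, into $O\{(B\sqrt n/Q)^\nu\}$ cubes of side $Q$. In a cube containing a bad point, fix one such point $N^*$, with projection $u^*$. For any $N$ in that cube and any local $v$,
$$
|u(v)-u^*(v)|\lesssim SQ/n\le BQr .
$$
Hence every $v$ arising from that cube belongs to
$$
V=\{v\in\mathbb Z^K:|v|\le S,\ |u^*(v)|\le\rho\},\qquad\rho=CBQr .
$$

Let $k$ be the dimension of the span of $V$. If $k\le\nu-1$, split $V$ into $O(1)$ parts of diameter at most $S$. Within each part the images under $u^*$ are separated by at least $\sigma(N^*)>Lr/2$. Hence $\#V\lesssim(BQ/L)^{\nu-1}$. If $k=\nu$ or $k=\nu+1$, apply (G1) in the span. The relevant section has volume $\lesssim S\rho^{k-1}$, and a sublattice of $\mathbb Z^K$ has determinant at least one. So $\#V\lesssim S\rho^{k-1}$. Since $\nu\ge2$, in all cases
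$$
\#V\le n^{o(1)}Q^{\nu-1}\big(L^{1-\nu}+\sqrt n\,\rho_1^{\nu-1}+n\rho_1^\nu\big)\le n^{o(1)}Q^{\nu-1}R^{-1/4}.
$$

Given $s$ and $v$, the congruence $an\equiv-m(v)\pmod s$ leaves at most $\gcd(s,n)$ residues $a$. Each residue coprime to $s$ determines $N$ modulo $s$ through $aN\equiv-v$, and so leaves $O(1)$ points in the cube. As $\sum_{s\le Q}\gcd(s,n)\le Q\tau(n)$, the cube has at most $n^{o(1)}Q^\nu R^{-1/4}$ bad points. Multiplying by the number of cubes and by $O(n^{-\nu/2})$, and summing over $(r,Q)$, gives total probability at most $n^{o(1)}R^{-1/4}\to0$.

*(d) Fix $C_0\ge1$. Whenever $\rho_1<r<\sigma/L$, no nonzero $h\in\mathbb Z^K$ satisfies*
$$
|h|\le H:=C_0/(Lr),\qquad|h\cdot N|\le C_0R.\tag{A.7}
$$

Rounding $r$ down, we may take it dyadic with $r>\rho_1/2$. Then
$$
H\lesssim B^2n^{1/\nu}R^{-3/4}=o(\sqrt n).\tag{A.8}
$$
Fix $N^*\in\mathcal N$ with $\sigma(N^*)>Lr$; if there is none, there is nothing to prove. Consider the vectors with $z/2<|h|\le z$, where $z\in[1,2H]$ is dyadic. If such an $h$ satisfies (A.7) for some $N\in\mathcal N$, then it lies in
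$$
\mathcal B=\{h\in\mathbb R^K:|h|\le z,\ |h\cdot N^*|\le Cz\sqrt n\}.
$$

This body has volume $\lesssim z^K/\sqrt n$. It contains a ball of radius $cz/\sqrt n$, and the disc of radius $z$ orthogonal to $N^*$. Therefore
$$
\mathcal B^\circ\subset\{v:|v|\le C\sqrt n,\ |u^*(v)|\le C/z\}.
$$
Splitting the integer points of this set into $O(B^K)$ parts of diameter at most $S$, and using separation as in (c), bounds their number by $CB^K(H/z)^\nu$. By (G2),
$$
\Phi:=\#(\mathcal B\cap\mathbb Z^K)\lesssim B^KzH^\nu/\sqrt n.\tag{A.9}
$$

Next we bound the probability of (A.7) for one candidate $h$. Its coordinates are not all equal, since otherwise $|h\cdot N|\ge n$. Let $f=f(h)$ be the greatest common divisor of the differences $h_k-h_K$, and put $h'=f^{-1}(h_k-h_K)_{k\le\nu}$. Then
$$
h\cdot N=f\,h'\cdot(N_1,\dots,N_\nu)+h_Kn .
$$
Thus (A.7) implies $f|h'|\asymp z$, and it leaves $O(1+R/f)$ values for $h'\cdot(N_1,\dots,N_\nu)$. The lattice $\mathbb Z^\nu\cap h'^\perp$ has determinant $|h'|$ and contains $\nu-1$ independent vectors of length at most $|h'|\le\sqrt n$. By (G1), each value is taken at $O(n^{(\nu-1)/2}/|h'|)$ points of $\mathcal N$. Hence (A.7) has probability
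$$
\lesssim\{R+f(h)\}/(z\sqrt n).\tag{A.10}
$$

To sum over $h$, let $\Gamma_f$ be the lattice of integer vectors whose coordinates are all congruent modulo $f$. We claim that
$$
\#(\mathcal B\cap\Gamma_f)\lesssim(\Phi+z^2)/f^2,\qquad1\le f\le2z.\tag{A.11}
$$
Let $E$ be the span of $\mathcal B\cap\Gamma_f$, of dimension $k$.

Suppose $k\ge3$. The image of $\mathbb Z^K\cap E$ modulo $f$ has $f^k$ elements, and that of $\Gamma_f\cap E$ has at most $f$. So the second lattice has index at least $f^2$ in the first. The two halves of (G1), applied in $E$, give the bound $C\Phi/f^2$.

Suppose $k\le2$. The map $h\mapsto f^{-1}(h_l-h_K)_{l\le\nu}$ is $O(1)$-to-one on $\mathcal B\cap\Gamma_f$, because $|h\cdot N^*|\lesssim n$ there. Its image consists of integer points of norm $O(z/f)$ in a plane. This gives the bound $Cz^2/f^2$, and (A.11) follows.

By (A.9)–(A.11), the probability for this pair $(r,z)$ is
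$$
\lesssim\frac{R\Phi+B(\Phi+z^2)}{z\sqrt n}\le n^{o(1)}\Big(\frac{RH^\nu}{n}+\frac H{\sqrt n}\Big)\le n^{o(1)}R^{-1/2},
$$
where the last inequality uses (A.8) and $\nu\ge2$. Summing over $(r,z)$ proves (d).

*Conclusion for $K\ge3$.* Let $0<r=r_j<3/L$. By (a), $r\ge\rho_0$. If $r\ge\sigma/L$, then $r$ is expanding by (b), and (A.3) applies.

Suppose $r<\sigma/L$. The model must be crowded, since otherwise $L\rho_0=B^{-4}\ell^{-1/2}=n^{-o(1)}$ exceeds $\sigma$. By (c), $r>\rho_1$. Consider the cylinder
$$
\mathcal C=\{y\in\mathbb R^K:|m(y)|\le\tfrac12c_0\sqrt{n\ell},\ |u(y)|\le Lr\}.
$$
If $h\in C\mathcal C^\circ$, then $|h\cdot N|\lesssim R$, and the orthogonal projection of $h$ onto $\{m=0\}$ has norm $\lesssim1/(Lr)$. Since $Lr<\sigma\le1$, these imply $|h|\lesssim1/(Lr)$. By (d), with $C_0$ large, no nonzero integer vector has these properties. By (G3), every translate of $\mathcal C$ contains an integer point.

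Take such a point $x$ in $\theta^*N+w+\mathcal C$, where $m(w)=0$ and $|w|=2Lr$. It satisfies $Lr\le|u(x)|\le3Lr$, and by (A.5) it equals some null $A_i$. So there is no gap at $r_j$. This proves Theorem 1 for $K\ge3$.

**Step 6.** Suppose $K=2$. By (A.3), it suffices to show that whp every positive $r_j<3/L$ is expanding. Put $D(x)=nx_1-N_1m(x)$, so that $|u(x)|=\sqrt2\,|D(x)|/n$.

*Cases (C4a) and (C4b).* We need the following bound.

> For $0<|D|\le\sqrt n$, any square of side $\sqrt n$ contains at most $n^{1/3+o(1)}$ integer points whose coordinates have product $D$ modulo $n$.

Cilleruelo and Garaev (2011) proved this for prime moduli, using an idea of Heath-Brown. We repeat their argument for general $n$. Write the points as $(y_0+y,z_0+z)$ with $0\le y,z\le\sqrt n$. The pigeonhole principle gives $1\le t\lesssim n^{1/3}$ and integers $a,b$ of size $O(n^{5/6})$ with $ty_0\equiv a$ and $tz_0\equiv b$ modulo $n$. For a solution, $w=tyz+by+az$ lies in a fixed residue class and is $O(n^{4/3})$. So $w$ takes $O(n^{1/3})$ values, and for each of them
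$$
(ty+a)(tz+b)=tw+ab .
$$
If the right side is nonzero, the divisor bound leaves $n^{o(1)}$ solutions. If it is zero, one coordinate is fixed. The solutions for the other are then at least $n/|D|\ge\sqrt n$ apart, leaving $O(1)$. This proves the bound.

In both cases $\ell\lesssim n^{\xi'}$ for some $\xi'<1/6$. Put $Z=B^4\sqrt\ell$. We show that whp

1. every local $v$ has $|D(v)|>Z$;
2. no null $j$ has $0<|D(A_j)|\le Z$.

If a local $v$ has $D(v)=0$, then $G\ge|N|/S\ge\sqrt n$. This has probability $o(1)$ by (A.6). Since $D(v)\equiv-N_1m(v)\pmod n$, the bound above shows that at most $Zn^{1/3+o(1)}$ values of $N_1$ allow $0<|D(v)|\le Z$. They have total probability at most $Zn^{-1/6+o(1)}\to0$. This proves the first assertion.

For the second, (A.2) confines $(N_1,m(A_j))$ to $O(\sqrt\ell)$ squares of side $\sqrt n$, which depend only on $\theta_j$. These contain at most $\ell n^{1/3+o(1)}$ triples $(N_1,m,D)$ with $D\equiv-N_1m$ and $0<|D|\le Z$. Under (C4b), the values of $N_1$ involved have total probability at most $\ell n^{-1/6+o(1)}\to0$. Under (C4a), note that each triple determines $(N,A_j)$ and has probability $O(n^{-3/2})$. A union bound over $j$ gives $p_0n^{-7/6+o(1)}\to0$.

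By the second assertion, we need only consider $Z/n\le r<3/L$. By (A.1) there is a nonzero $v$ with $|u(v)|\le Lr$ and
$$
|v|\lesssim1/(Lr)\le n/(LZ)=S/B .
$$
It is local, so $|u(v)|>Z/n$ by the first assertion. The least positive integer $i$ with $i|u(v)|>2r$ is at most $3rn/Z$. Hence $|iv|\lesssim n/(LZ)=S/B$ and $2r<|u(iv)|\le Lr$. Thus (A.4) holds and $r$ is expanding.

*Case (C4c).* Put $\mu(m)=\sum_{j\in\mathcal S_0}\mathrm{Bin}(m;n,\theta_j)$. For $m/n\in[\varepsilon/2,1-\varepsilon/2]$, Stirling's formula gives
$$
\mathrm{Bin}(m;n,\theta)\lesssim n^{-1/2}\exp\{-2n(\theta-m/n)^2\},
$$
with a lower bound $cn^{-1/2}$ when $|\theta-m/n|\le n^{-1/2}$. Hence $\mu(m)\lesssim p_0/n$ on this range, and $\mu(m)\asymp p_0/n$ on $[\alpha n,\beta n]$. Each summand is increasing in $m$ below $\alpha n$ and decreasing above $\beta n$, and so is $\mu$. Stirling's formula also gives $\psi(x)\asymp n^{-1/2}$ when $m(x)/n\in[\varepsilon/2,1-\varepsilon/2]$ and $|u(x)|\le\sqrt n$.

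Let $r<3/L$. If $F(r)=0$, then $r$ is trivially expanding. Otherwise some integer vector has $0<|u|\le r$, and one of its multiples $w$ has $2r<|u(w)|\le3r$. Put $Q=\lceil2B/(\beta-\alpha)\rceil$. Dirichlet's theorem gives integers $a$ and $1\le s\le Q$ such that $v=sw-aN$ satisfies
$$
2r<|u(v)|\le3Qr\le Lr,\qquad B|m(v)|\le(\beta-\alpha)n/2 .
$$

For a central $x$ with $0<|u(x)|\le r$, choose the sign so that $m(x\pm iv)$ moves toward $(\alpha+\beta)n/2$. For $1\le i\le B$, this value lies either in $[\alpha n,\beta n]$ or between $m(x)$ and that interval. Also $0<|u(x\pm iv)|\le L'r\le\sqrt n$. Therefore
$$
\sum_jP_j(x\pm iv)=\mu\{m(x\pm iv)\}\,\psi(x\pm iv)\gtrsim\sum_jP_j(x).
$$
As in Step 2, the shifted points are distinct. Summing over $x$ and $i$ shows that $r$ is expanding. This proves Theorem 1 for $K=2$, and Theorem 2 follows by Step 4. ∎
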